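\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\len}{length}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hb}[1]{\mathbb{H}_{#1}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{Universality and chattering of shortest paths in left--invariant sub--Finsler problems on Heisenberg groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

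\begin{document}

\maketitle

\begin{abstract}
Sub--Finsler geodesics on the Heisenberg groups $\Hb{2n+1}$ are known explicitly when the unit ball admits generalized spherical coordinates. We show what can happen without this assumption. Take any smooth Bolza problem with $m$--dimensional state and free right end that is affine in a control from a compact convex set. Short pieces of its optimal trajectories are images of shortest paths on $\Hb{2m+3}$, for suitable norms arbitrarily close to the Euclidean one. Unique solutions give unique shortest paths, and with this requirement the dimension $2m+3$ cannot be lowered. For $n\ge3$, we also give an explicit unit ball, the convex hull of two ellipsoids, for which all shortest paths to an open set of endpoints have infinitely many corners. Its distance function is not definable in any o--minimal structure.
\end{abstract}

\section*{Introduction}

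Sub--Finsler geodesics on the group $\Hb{3}$ are known for every norm. Those with closed projection go back to Busemann~\cite{Busemann} (1947), and the complete list is due to Berestovskii~\cite{Berestovskii} (1994). Lokutsievskiy~\cite{L} (2020) integrated the Pontryagin maximum principle (PMP) on $\Hb{2n+1}$ for all unit balls that admit generalized spherical coordinates. This class contains the $L_p$ balls, the convex hulls of planar sets lying in skew--orthogonal planes and, after a symplectic change of variables, all centered ellipsoids. His formulae imply that any two points are joined by a shortest path whose velocity has bounded variation. It is natural to ask how much of this remains true for other norms.

A related question was raised in~\cite{BBLS}: can two points of a sub--Finsler manifold always be joined by a piecewise smooth shortest path? For polyhedral norms on groups of step~2 this is true by the work of Stoll~\cite{Stoll}. Lokutsievskiy and Zelikin~\cite{LZ} (2025) showed that it is false in general. They constructed a Carnot group of step~5 with a polyhedral norm in which shortest paths chatter, that is, switch infinitely many times as in Fuller's problem. They also note that chattering had not been detected in the groups of steps 2 and~3 studied earlier. The recent examples of nonsmooth sub--Riemannian minimizers~\cite{CJMRSSS,CLN} rely on abnormal curves, which Heisenberg groups do not have.

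Rough extremals on Heisenberg groups are easy to find, since the formulae of~\cite{L} may contain arbitrary measurable functions. The same is known for closed characteristics on nonsmooth convex bodies (see~\cite{HK}). However, a rough extremal may have a regular competitor of the same length, and for nonsmooth norms an extremal need not be even locally minimizing~\cite{FPR}. Our interest is in irregularity shared by \emph{all} shortest paths between two points.

We prove that Heisenberg groups are universal in this respect. For a general smooth control--affine Bolza problem with $m$--dimensional state and compact convex control set, short pieces of optimal trajectories are images of shortest paths on $\Hb{2m+3}$, and uniqueness is preserved. No smaller Heisenberg group has this property. In particular, on $\Hb{5}$ a unique shortest path can be nowhere $C^1$. We then show that tame formulae already fail very close to the cases solved in~\cite{L}. For an explicit convex hull of two ellipsoids on $\Hb{7}$, chattering is unavoidable on an open set of endpoints. So chattering of Fuller type occurs in step~2, the lowest possible step. The norms in these two examples are neither polyhedral nor strictly convex.

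We use several known ideas. Our test for optimality is a form of Clarke's dual action principle~\cite{Clarke}. The device that makes a given measurable control optimal in a smooth problem is Sussmann's~\cite{Sussmann}. Our lower bound is an isotropy statement in the spirit of Haim-Kislev's theorem~\cite[Theorem~2.1]{HK}, which concerns convex decompositions of the velocity of an action--minimizing closed characteristic. The two ellipsoids lead to a three--level Schr\"odinger equation close to the one in which Robin, Boscain, Sigalotti, and Sugny~\cite{RBSS} found chattering for a different cost. The scaling and junction arguments for this equation follow the classical theory of Fuller's problem~\cite{ZB}.

The setting is described in Sec.~\ref{sec:setting}, and the test for optimality in Sec.~\ref{sec:dual}. The universality result is Theorem~\ref{thm:main} in Sec.~\ref{sec:main}. Its sharpness is proved in Sec.~\ref{sec:lower}. The case of two ellipsoids is treated in Sec.~\ref{sec:two}.

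\section{Left--invariant sub--Finsler problems on Heisenberg groups}
\label{sec:setting}

We identify $\R^{2n}$ with $\CC^n$, denote the standard basis by $e_1,\ldots,e_n$, and put
\[
\langle a,b\rangle=\Re\sum_j\bar a_jb_j,\qquad \omega(a,b)=\langle ia,b\rangle=\Im\sum_j\bar a_jb_j.
\]
The group $\Hb{2n+1}$ consists of the pairs $q=(w,z)\in\CC^n\times\R$ with the product
\[
(w,z)\cdot(w',z')=\big(w+w',\,z+z'+\tfrac12\omega(w,w')\big)
\]
and the identity $\id=(0,0)$. A Lipschitz curve is horizontal if $\dot z=\frac12\omega(w,\dot w)$. We call $\dot w$ its velocity.

A \emph{convex body} is a compact convex set $U$ with $0$ in its interior. We write $\mu_U$ for its Minkowski functional and $s_U$ for its support function. Given $U\subset\CC^n$, the length of a horizontal curve is $\int\mu_U(\dot w)\,dt$. The resulting distance $d$ is continuous, and any two points are joined by a shortest path. Shortest paths are always parametrized with constant speed. By PMP (see~\cite[Sec.~3]{L}), a shortest path of unit speed has multipliers $\gamma\in\R$ and $h(t)\in\CC^n$ such that
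\begin{equation}\label{eq:pmp}
\dot h=i\gamma\dot w,\qquad \langle h,\dot w\rangle=s_U(h)=1\quad\text{a.e.}
\end{equation}
The constant $s_U(h)$ can be normalized to $1$, because $h\equiv0$ would give $\gamma\neq0$ and $\dot w\equiv0$.

The main assumption of~\cite{L} is that
\begin{equation}\label{eq:spherical}
\mu_U(u)=\mu\big(\mu_{\Omega_1}(u_1),\ldots,\mu_{\Omega_n}(u_n)\big),
\end{equation}
where $\Omega_j\subset\CC$ are convex bodies and $\mu$ is convex, positively homogeneous, and nondecreasing in each argument. We record the property of these norms that our examples will violate.

\begin{proposition}\label{prop:bv}
If $U$ has the form~\eqref{eq:spherical}, in particular if $n=1$, then any two points are joined by a shortest path whose velocity has bounded variation.
\end{proposition}

\begin{proof}
Let $n=1$. If $\gamma\ne0$ in~\eqref{eq:pmp}, then $h$ moves along the convex curve $\{s_U=1\}$ in a fixed direction, since $\omega(h,\dot h)=\gamma$. The vector $\dot w$ is an outer normal to this curve, so it moves monotonically along $\partial U$ and makes finitely many turns. If $\gamma=0$, then $\dot w$ stays in a segment $[a,b]\subset\partial U$, and the displacement is $\alpha a+\beta b$, where $\alpha,\beta\geq0$ and $\alpha+\beta$ is the length. For a path from $\id$ we then have $|z|\le\frac12\alpha\beta|\omega(a,b)|$ at the end. Every such value is attained by a broken line of the same length and displacement with successive velocities $a,b,a$.

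For general $n$, take a unit speed shortest path on $[0,T]$. Its component $w_j$ lifts to a horizontal curve on $\Hb3$ of some length $l_j$ with respect to $\Omega_j$. Replace this lift by a shortest path on $[0,T]$ with the same ends and with velocity of bounded variation. The ends on $\Hb{2n+1}$ do not change. The new speed is at most $\mu(l_1/T,\ldots,l_n/T)$, which is at most $1$ by Jensen's inequality.
\end{proof}

\section{Dual action and a test for optimality}
\label{sec:dual}

Our unit balls will be built from families of smooth Hamiltonians.

\begin{definition}\label{def:adm}
Let $V$ be a compact metric space, let $H_v:\CC^n\to\R$, $v\in V$, be positively homogeneous of degree~$2$, and put $H=\max_vH_v$. The family is \emph{admissible} if
\begin{enumerate}
\item each $H_v$ is $C^2$ outside the origin, the eigenvalues of its Hessian lie in $[\frac12,2]$, and $\nabla H_v(h)$ is continuous in $(v,h)$;
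\item for each $h$, the set $\{\nabla H_v(h):H_v(h)=H(h)\}$ is convex.
\end{enumerate}
It defines convex bodies $U_v$ and $U$ by $\frac12s_{U_v}^2=H_v$ and $\frac12s_U^2=H$.
\end{definition}

By the formula for the subdifferential of a maximum, the set in item~2 is $\partial H(h)$. Let $L_v=\frac12\mu_{U_v}^2$ and $L=\frac12\mu_U^2$ be the Legendre transforms of $H_v$ and $H$. Clearly $L\le L_v$. Given $u$, choose $h\in\partial L(u)$. Then $u=\nabla H_v(h)$ for some $v$ with $H_v(h)=H(h)$, and $L(u)=\langle h,u\rangle-H_v(h)=L_v(u)$. Hence
\begin{equation}\label{eq:min}
L=\min_vL_v,\qquad U=\bigcup_vU_v.
\end{equation}
The bodies $U_v$ are smooth, so $U$ has only one supporting hyperplane at each boundary point. Therefore $\dot w$ determines $h$ in~\eqref{eq:pmp}.

Consider the control system
\begin{equation}\label{eq:sys}
\dot h=i\nabla H_{v(t)}(h),\qquad v(t)\in V.
\end{equation}
Here $v(t)$ is any measurable function. No maximum condition is imposed.

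\begin{proposition}\label{prop:test}
Let the family $H_v$ be admissible, and let $h$ be a solution of~\eqref{eq:sys} on $[0,T]$, where $0<T\le\frac14$. Suppose that every solution $g$ of~\eqref{eq:sys} with $g(0)=h(0)$, for any control, satisfies
\begin{equation}\label{eq:test}
\omega\big(g(T),h(T)\big)\ge-\frac1{8T}\,|g(T)-h(T)|^2.
\end{equation}
Then a horizontal lift of $w=-ih$ is a shortest path. Every shortest path on $[0,T]$ with the same ends is a lift of $-ig$, where $g$ solves~\eqref{eq:sys}, $g(0)=h(0)$, and $g(T)=h(T)$.
\end{proposition}

\begin{proof}
Put $\mathcal A(w)=\int_0^T\big(L(\dot w)-\frac12\omega(w,\dot w)\big)\,dt$. If $g$ solves~\eqref{eq:sys} with a control $v$ and $y=-ig$, then $\dot y=\nabla H_v(g)$. Euler's identity gives
\begin{equation}\label{eq:euler}
L_v(\dot y)=\tfrac12\langle g,\dot y\rangle=\tfrac12\omega(y,\dot y).
\end{equation}
In particular, $\mathcal A(w)\le0$.

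Let $\tilde w$ be a Lipschitz curve in $\CC^n$ with the same ends as $w$. By~\eqref{eq:min} and Filippov's selection lemma, there is a measurable control $v$ with $L(\dot{\tilde w})=L_v(\dot{\tilde w})$. Let $g$ be the solution for this control with $g(0)=h(0)$. Put $y=-ig$ and $\eta=\tilde w-y$, so that $\eta(0)=0$ and $|\eta(T)|=|g(T)-h(T)|$. The Hessian of $L_v$ is at least $\frac12$, and $\nabla L_v(\dot y)=g=iy$. Hence~\eqref{eq:euler} gives
\[
L(\dot{\tilde w})\ge\tfrac12\omega(y,\dot y)+\omega(y,\dot\eta)+\tfrac14|\dot\eta|^2.
\]
Subtracting $\frac12\omega(y+\eta,\dot y+\dot\eta)$, we obtain
\[
L(\dot{\tilde w})-\tfrac12\omega(\tilde w,\dot{\tilde w})\ge\tfrac12\tfrac{d}{dt}\omega(y,\eta)+\tfrac14|\dot\eta|^2-\tfrac12\omega(\eta,\dot\eta).
\]
Write $\|\cdot\|$ for the norm of $L_2(0,T)$. We have $\int|\omega(\eta,\dot\eta)|\,dt\le T\|\dot\eta\|^2$ and $|\eta(T)|^2\le T\|\dot\eta\|^2$. Also $\omega(y(T),\eta(T))=\omega(g(T),h(T))$. So, by~\eqref{eq:test},
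\[
\mathcal A(\tilde w)\ge\tfrac12\omega\big(g(T),h(T)\big)+\tfrac18\|\dot\eta\|^2\ge\tfrac1{16}\|\dot\eta\|^2\ge\mathcal A(w)+\tfrac1{16}\|\dot\eta\|^2.
\]

Now let $\tilde w$ be the projection of a shortest path between the ends of the lift of $w$. The terms with $\omega$ in $\mathcal A(\tilde w)$ and $\mathcal A(w)$ are then equal, and
\[
\frac{\len(\tilde w)^2}{2T}=\int_0^TL(\dot{\tilde w})\,dt\ge\int_0^TL(\dot w)\,dt+\frac{\|\dot\eta\|^2}{16}\ge\frac{\len(w)^2}{2T}+\frac{\|\dot\eta\|^2}{16}.
\]
Since $\len(\tilde w)\le\len(w)$, equality holds throughout. Thus the lift of $w$ has minimal length and constant speed, and $\eta\equiv0$.
\end{proof}

\section{Optimal trajectories as shortest paths}
\label{sec:main}

Let $V$ be a compact convex set in a Euclidean space. Consider the Bolza problem
\begin{equation}\label{eq:bolza}
\begin{gathered}
\int_0^1\ell(t,x,v)\,dt+\Psi(x(1))\to\min;\\
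\dot x=f(t,x,v),\qquad v(t)\in V,\qquad x(0)=x_0\in\R^m.
\end{gathered}
\end{equation}
We always assume that $f$, $\ell$, and $\Psi$ are $C^\infty$ for $(t,x)\in\R\times\R^m$, that $f$ and $\ell$ are affine in $v$, and that $|f|\le C(1+|x|)$.

\begin{definition}
Let $\pi$ be a $C^1$ map from an open subset of $\Hb{2n+1}$ to $\R\times\R^m$. A path $q:[0,T]\to\Hb{2n+1}$ \emph{realizes} a curve $x:[t_0,t_1]\to\R^m$ through $\pi$ if $\pi(q(s))=\big(t(s),x(t(s))\big)$ for an increasing bi--Lipschitz bijection $t:[0,T]\to[t_0,t_1]$.
\end{definition}

\begin{theorem}\label{thm:main}
For each $m\ge1$ there is $\sigma>0$ with the following property. For any data $V,f,\ell,\Psi$ as above and any sufficiently small $\eps>0$, there exist a centrally symmetric convex body $U\subset\CC^{m+1}$ and a real analytic map $\pi$, the latter depending only on $m$ and $\eps$, such that
\begin{enumerate}
\item for every solution $(x^*,v^*)$ of~\eqref{eq:bolza} with $|x_0|\le\eps$, some shortest path on $\Hb{2m+3}$ realizes $x^*|_{[0,\sigma\eps]}$ through $\pi$;
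\item if $v^*$ is the only optimal control for $x_0$, then this path is the only shortest path between its ends.
\end{enumerate}
The body $U$ tends to the Euclidean ball as $\eps\to0$. If $V$ is a polytope with $N$ vertices, then $U$ is the convex hull of $N$ bodies with $C^\infty$ boundaries of positive curvature. Alternatively, if $V$, $f$, and $\ell$ are semialgebraic and independent of $t$, then $U$ can be chosen semialgebraic.
\end{theorem}

We discuss the statement before proving it. The restriction of a solution to $[t_0,1]$ solves a problem of the same type. So, after an affine change of $t$ and a shift of $x$, the theorem applies to a short piece of any optimal trajectory starting at any $t_0<1$. Thus a local regularity theorem for all norms on Heisenberg groups would give a corresponding theorem for all problems~\eqref{eq:bolza}.

Following the idea of~\cite{Sussmann}, let $V\subset\R^m$ be a simplex with vertices $v_0,\ldots,v_m$. Split $[0,1]$ into measurable sets $E_0,\ldots,E_m$, each of which meets every subinterval in positive measure. Put $v^*=v_j$ on $E_j$ and $x^*(t)=\int_0^tv^*$. The graph of $x^*$ is closed, so it is the zero set of a smooth function $\phi\ge0$. Then $v^*$ is the only optimal control in the problem
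\begin{equation}\label{eq:wild}
\int_0^1\phi(t,x)\,dt\to\min;\qquad \dot x=v\in V,\qquad x(0)=0.
\end{equation}

\begin{corollary}\label{cor:wild}
There is a norm on $\CC^2$, whose unit ball is the convex hull of two smooth bodies arbitrarily close to the Euclidean ball, such that two points of $\Hb5$ are joined by a unique shortest path, and this path is not $C^1$ on any interval.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to~\eqref{eq:wild} with $m=1$. We have $\frac d{ds}\pi(q(s))=t'(s)\big(1,v^*(t(s))\big)$ a.e., and $t'$ is bounded away from zero. If $q$ were $C^1$ on an interval, then $v^*$ would agree a.e.\ with a continuous function on an interval, which is false.
\end{proof}

By Proposition~\ref{prop:bv}, no such example exists on $\Hb3$.

\begin{remark}
The theorem also applies to the problems $\int_0^1|x|^2dt\to\min$, $\ddot x\in V\subset\R^k$, whose solutions are unique by strict convexity. For semialgebraic $V$ it gives a semialgebraic norm on $\Hb{4k+3}$. A segment gives Fuller's problem on $\Hb7$. An equilateral triangle gives, on $\Hb{11}$, the problem whose chaotic optimal synthesis is studied in~\cite{ZLH}.
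\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Coordinates.} We use the standard local identification of the contact sphere with a space of $1$--jets. A point of the half--space $\mathcal C=\{h\in\CC^{m+1}:\Re h_1>0\}$ is uniquely written as
\[
h=re^{i\theta}\big(\sqrt{1-|p|^2-|x|^2},\ p+ix\big),
\]
where $r>0$, $|\theta|<\pi/2$, $p,x\in\R^m$, and $|p|^2+|x|^2<1$. Put
\[
\vartheta=\theta-p\cdot x,\qquad X=(\vartheta,x),\qquad P=(P_0,P')=(r^2/2,\ r^2p).
\]
Then $(X,P)$ are analytic coordinates on $\mathcal C$, and
\begin{equation}\label{eq:liouville}
\tfrac12\omega(h,dh)=\tfrac{r^2}2(d\theta+p\cdot dx-x\cdot dp)=P\cdot dX.
\end{equation}
So $\omega=dP\wedge dX$, and an equation $\dot h=i\nabla G(h)$ takes the form $\dot X=G_P$, $\dot P=-G_X$. We define
\[
\pi(w,z)=\big(\eps\vartheta(iw),\,x(iw)\big)\qquad\text{for }iw\in\mathcal C.
\]

\emph{The norm.} Let $\chi(h)=\chi_0(|\Re h_1|/|h|)$, where $\chi_0$ is smooth, vanishes on $[0,\frac13]$, and equals $1$ on $[\frac12,1]$. Then $\chi=1$ near the ball $B=\{|h-e_1|\le\frac14\}$. On $\mathcal C$, put
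\begin{equation}\label{eq:Hv}
H_v=\frac{P_0+\eps\chi\,P'\cdot f(\eps\vartheta,x,v)}{1+\eps^2\chi\,\ell(\eps\vartheta,x,v)}.
\end{equation}
This equals $|h|^2/2$ where $\chi=0$, so it extends to an even function on $\CC^{m+1}$ that is homogeneous of degree~$2$. As $\eps\to0$, it tends to $|h|^2/2$ in $C^2$ near the unit sphere, uniformly in $v$. This gives item~1 of Definition~\ref{def:adm} for small $\eps$.

Write~\eqref{eq:Hv} as $N_v/D_v$, where $N_v$ and $D_v>0$ are affine in $v$. For fixed $h$, the maximizing controls form the convex set $\{v\in V:N_v=H(h)D_v\}$. On this set,
\[
\nabla H_v=\big(\nabla N_v-H(h)\nabla D_v\big)/D_v
\]
is a linear--fractional function of $v$, so its image is convex. Hence the family is admissible. Let $U$ be its body. It tends to the Euclidean ball as $\eps\to0$.

If $V$ is a polytope, the maximum of $N_v/D_v$ is attained at a vertex, so $U$ is the convex hull of the bodies $U_v$ over the vertices. In the autonomous semialgebraic case, take instead a piecewise polynomial $\chi_0$ of class $C^2$. The functions $x$ and $P$ are semialgebraic in $h$, and $\vartheta$ does not enter~\eqref{eq:Hv}. So $U$ is semialgebraic by the Tarski--Seidenberg theorem.

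\emph{The dynamics.} Denote the time in~\eqref{eq:sys} by $s$. In $B$, the equation for $X$ does not contain $P$:
\[
\frac{d\vartheta}{ds}=\frac1{1+\eps^2\ell},\qquad\frac{dx}{ds}=\frac{\eps f}{1+\eps^2\ell}.
\]
Take a solution in $B$ with $X(0)=(0,x_0)$ and put $t=\eps\vartheta$. Then $t(s)$ is increasing and bi--Lipschitz, and
\begin{equation}\label{eq:time}
\frac{dx}{dt}=f(t,x,v),\qquad s=\vartheta+\eps\int_0^t\ell\,dt.
\end{equation}
Conversely, a trajectory of the control system in~\eqref{eq:bolza} solves these equations for $X$ after the time change~\eqref{eq:time}.

Choose $C_0\ge1$, depending only on $m$, that bounds the norm of the Hessian of $\vartheta$ on $B$. Put $\sigma=1/(32C_0)$ and $t_1=\sigma\eps$. Let $(x^*,v^*)$ be a solution with $|x_0|\le\eps$ and cost $J^*$. Along it, $t_1$ corresponds to the value
\[
s=T=\sigma+\eps\int_0^{t_1}\ell(t,x^*,v^*)\,dt=\sigma+O(\eps^2).
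\]
All estimates below are uniform in the solution.

\emph{The terminal covector.} For $|t|\le\frac12$ and $|x|\le1$, transfer $v^*|_{[t_1,1]}$ to $[t,1]$ by the increasing affine change of time. Let $\Theta(t,x)$ be the cost $\int_t^1\ell+\Psi$ of the trajectory that starts at $(t,x)$ with this control. When its equation is written on the fixed interval $[t_1,1]$, the pair $(t,x)$ enters as a smooth parameter. Hence $\Theta$ is bounded in $C^2$ independently of $\eps$ and $v^*$. By optimality, every trajectory from $x_0$ satisfies
\[
\int_0^t\ell\,dt+\Theta(t,x(t))\ge J^*
\]
whenever $0\le t\le\frac12$ and $|x(t)|\le1$. Equality holds for $x^*$ at $t=t_1$. Put
\[
\Phi(\vartheta,x)=\tfrac12\big(\vartheta-\eps\Theta(\eps\vartheta,x)\big),\qquad X^*=(\sigma,x^*(t_1)).
\]
By~\eqref{eq:time}, every solution $g$ of~\eqref{eq:sys} that stays in $B$ and has $X(g(0))=(0,x_0)$ satisfies
\begin{equation}\label{eq:max}
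\Phi\big(X(g(T))\big)\le\tfrac12(T-\eps J^*)=\Phi(X^*).
\end{equation}

Let $h(T)$ be the point with $X=X^*$ and $P=\nabla\Phi(X^*)$. These coordinates are $(\sigma,0)+O(\eps)$ and $(\frac12,0)+O(\eps)$, so $h(T)=e^{i\sigma}e_1+O(\eps)$. Define $h$ on $[0,T]$ by solving~\eqref{eq:sys} backwards with the control $v^*$, written in the time $s$. Solutions have Euclidean speed at most $\frac52$ in $B$, and $|h(T)-e_1|+5T\le6\sigma+O(\eps)<\frac14$. So $h$, and every solution $g$ with $g(0)=h(0)$, stay in $B$ on $[0,T]$. By uniqueness for the equation for $X$, we have $\pi(-ih(s),z)=\big(t(s),x^*(t(s))\big)$. In particular, $X(h(0))=(0,x_0)$.

\emph{Optimality.} The function $\Phi\circ X$ equals $\vartheta/2+O(\eps)$ in $C^2(B)$, so its Hessian is bounded by $C_0$. By~\eqref{eq:liouville}, its differential at $h(T)$ is $\frac12\omega(h(T),\cdot\,)$. Taylor's formula and~\eqref{eq:max} give
\[
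0\ge\tfrac12\omega\big(h(T),g(T)\big)-C_0|g(T)-h(T)|^2.
\]
Since $T\le2\sigma=1/(16C_0)$, this implies~\eqref{eq:test}. Item~1 now follows from Proposition~\ref{prop:test}.

By the same proposition, any shortest path with the same ends comes from a solution $g$ with the same ends as $h$. By~\eqref{eq:time}, $g$ defines a trajectory from $(0,x_0)$ to $(t_1,x^*(t_1))$ with the same integral of $\ell$ as $x^*$. Continued by $v^*$, it solves~\eqref{eq:bolza}. If the optimal control is unique, the two controls and the two time changes coincide. Then $g=h$, which proves item~2.
\end{proof}

\section{Lower bound for the dimension}
\label{sec:lower}

In this section, we show that the dimension in Theorem~\ref{thm:main} is the least possible for every $m$. The convex body is now arbitrary.

\begin{theorem}\label{thm:lower}
Let $x^*$ be the solution of~\eqref{eq:wild} in $\R^m$. Suppose that, for some convex body $U\subset\CC^n$ and some $C^1$ map $\pi$, the restriction of $x^*$ to a nondegenerate interval is realized by a path on $\Hb{2n+1}$ that is the only shortest path between its ends. Then $n\ge m+1$.
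\end{theorem}

The reason is that a unique shortest path can oscillate everywhere only within isotropic subspaces. Let $C(s)$ be the set of essential cluster values of $\dot w$ at $s$. This means that $a\in C(s)$ if, for every $\delta>0$, the set $\{s':|s'-s|<\delta,\ |\dot w(s')-a|<\delta\}$ has positive measure.

\begin{proposition}\label{prop:isotropic}
If $(w,z):[0,T]\to\Hb{2n+1}$ is the only shortest path between its ends, then $\omega$ vanishes on the linear span of $C(s)$ for a dense set of $s$.
\end{proposition}

\begin{proof}
We may assume that the speed is $1$ and $w(0)=0$. Let $\mathcal W$ be the convex set of curves $\tilde w:[0,T]\to\CC^n$ with $\dot{\tilde w}\in U$ and the same ends as $w$. Put $Z(\tilde w)=\frac12\int\omega(\tilde w,\dot{\tilde w})\,ds$. By uniqueness, $Z\ne Z(w)$ on $\mathcal W\setminus\{w\}$. If $\mathcal W$ contains a curve $\tilde w\ne w$, then it contains all curves with velocities $\dot w+\lambda(s)(\dot{\tilde w}-\dot w)$, where $0\le\lambda\le1$ and $\int\lambda(\dot{\tilde w}-\dot w)\,ds=0$. In this case $\mathcal W$ has infinite dimension, so $\mathcal W\setminus\{w\}$ is connected. In either case, $w$ maximizes $\gamma Z$ on $\mathcal W$ for some $\gamma=\pm1$. Differentiating along segments, we obtain
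\begin{equation}\label{eq:first}
\int_0^T\langle i\gamma w,\dot{\tilde w}-\dot w\rangle\,ds\le0\qquad\text{for all }\tilde w\in\mathcal W.
\end{equation}

Let $F$ be the face of $U$ that contains the mean velocity $w(T)/T$ in its relative interior (possibly $F=U$). Then $\dot w\in F$ a.e. The function
\[
a\mapsto\max\Big\{\int_0^T\langle i\gamma w,u\rangle\,ds:\ u(s)\in F,\ \int_0^Tu\,ds=a\Big\}
\]
is concave on $TF$, so it has a supergradient $-h_0$ at $w(T)$. Put $h=h_0+i\gamma w$. By~\eqref{eq:first}, $\dot w$ maximizes $\int\langle h,u\rangle\,ds$ among all $u$ with values in $F$. Hence for a.e.\ $s$, the vector $\dot w(s)$ belongs to the set $F(s)$ of maximum points of $\langle h(s),\cdot\,\rangle$ on $F$. It follows that $C(s)\subset F(s)$ for all $s$.

The function $M(s)=\max_{u\in F}\langle h(s),u\rangle$ is Lipschitz. Call $s\in(0,T)$ regular if $w$ and $M$ are differentiable at $s$ and $\dot w(s)\in F(s)$. Almost every $s$ is regular. For regular $s$ and $b\in F(s)$, the nonnegative function $M-\langle h,b\rangle$ vanishes at $s$, so $\dot M(s)=\gamma\omega(\dot w(s),b)$. Taking $b=\dot w(s)$ gives $\dot M(s)=0$. Therefore
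\begin{equation}\label{eq:skew}
\omega(\dot w(s),b)=0\qquad\text{for regular $s$ and all }b\in C(s).
\end{equation}

The map $s\mapsto C(s)$ has nonempty values and a compact graph. By Fort's theorem~\cite{Fort}, such a map is continuous in the Hausdorff metric on a dense $G_\delta$ set. Let $s$ be a point of continuity and $a,b\in C(s)$. Choose regular $s_k\to s$ with $\dot w(s_k)\to a$, and then $b_k\in C(s_k)$ with $b_k\to b$. Passing to the limit in~\eqref{eq:skew}, we get $\omega(a,b)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since the path is horizontal, $\frac d{ds}\pi(q(s))=D(s)\dot w(s)$, where $D(s)$ is a linear map that depends continuously on $s$. On the set $t^{-1}(E_j)$, this derivative equals $t'(s)(1,v_j)$ a.e., and $t'$ is bounded away from zero. Each of these sets meets every interval in positive measure. So for every $s$ and $j$, there is $a_j\in C(s)$ such that $D(s)a_j$ is a positive multiple of $(1,v_j)$. The vectors $a_0,\ldots,a_m$ are then linearly independent. By Proposition~\ref{prop:isotropic}, for some $s$ they span an isotropic subspace of $\CC^n$. Such a subspace has real dimension at most $n$.
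\end{proof}

\section{Convex hull of two ellipsoids}
\label{sec:two}

The norms of Theorem~\ref{thm:main} contain a cutoff function, and the theorem describes only some of their shortest paths. Here we give a much simpler norm and treat an open set of endpoints. Let $n\ge3$ and $0<\eps\le\frac14$. For $v\in[-1,1]$, put
\begin{equation}\label{eq:ell}
H_v(h)=\tfrac12|h|^2-\eps\big(v\Im(\bar h_1h_2)+\Im(\bar h_2h_3)+\tfrac12|h_3|^2\big).
\end{equation}
Then $\nabla H_v(h)=h+\eps M_vh$, where the Hermitian matrix
\[
M_v=\begin{pmatrix}0&iv&0\\-iv&0&i\\0&-i&-1\end{pmatrix}
\]
acts on the first three coordinates and is extended by zero. Since $\|M_v\|\le2$ and $H_v$ is affine in $v$, the family is admissible. Its body is $U=\conv(U_{-1}\cup U_1)$. The ellipsoids $U_{\pm1}$ are centered at the origin and are exchanged by the change of sign of the first coordinate. Each of them alone defines a sub--Riemannian problem that is solved in trigonometric functions~\cite[Sec.~6]{L}.

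\begin{theorem}\label{thm:two}
For this body $U$, there is a nonempty open set $O\subset\Hb{2n+1}$ such that every unit speed shortest path from $\id$ to a point of $O$ has infinitely many corners at which its velocity jumps by at least $\eps$.
\end{theorem}

\begin{corollary}\label{cor:omin}
Neither the distance function nor the metric unit ball of this structure is definable in any o--minimal expansion of the real field.
\end{corollary}

In particular, the metric ball is not subanalytic. The corollary also excludes a large class of explicit formulae. Indeed, the Pfaffian closure of the structure $\R_{\mathrm{an},\exp}$ is o--minimal, and it contains the primitives of its continuous functions of one variable~\cite{Speissegger}. So it contains the incomplete beta functions used in~\cite{L}. It also contains the functions $\cos_\Omega$ and $\sin_\Omega$ of convex trigonometry, restricted to bounded intervals, for all semialgebraic $\Omega$ and all $L_p$ discs. Hence the distance cannot be obtained from these functions by finitely many algebraic operations, compositions, passages to implicit functions, and minimizations over finitely many parameters.

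We prove the theorem in three steps. First we show that a circular arc is a unique shortest path. Then we show that all nearby extremals have a singular middle part. Finally, we show that a singular part can be entered or left only by chattering.

All three steps concern the system $\psi'=iM_v\psi$ for $\psi=(a,b,c)\in\CC^3$:
\begin{equation}\label{eq:abc}
a'=-vb,\qquad b'=va-c,\qquad c'=b-ic.
\end{equation}
It preserves $|\psi|$. We denote its time by $\tau$.

\begin{proposition}\label{prop:arc}
The horizontal curve from $\id$ with velocity $\dot w_*(t)=e^{it}e_1$, $0\le t\le\frac14$, has unit speed and is the only shortest path to its endpoint $q_*$.
\end{proposition}

\begin{proof}
The curve $h=e^{it}e_1$ solves~\eqref{eq:sys} with $v=0$. We have $H_0(h)=H(h)=\frac12$, so $\dot w_*=\nabla H_0(h)$ has unit norm. Put $T=\frac14$ and $\tau_1=\eps/4$. Any solution with $g(0)=e_1$ is $g(t)=e^{it}\psi(\eps t)$, where $\psi$ solves~\eqref{eq:abc} and $\psi(0)=e_1$.

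Write $\psi=\alpha+i\beta$ with $\alpha,\beta\in\R^3$. Then $\alpha'=R\alpha+\beta_3e_3$ and $\beta'=R\beta-\alpha_3e_3$, where $R(\tau)$ is a real skew--symmetric matrix. Therefore
\[
(\alpha\cdot\beta)'=\beta_3^2-\alpha_3^2,\qquad|\beta|'\le|\alpha_3|.
\]
Put $I=\int_0^{\tau_1}\alpha_3^2\,d\tau$. The second relation gives $|\beta|^2\le\tau_1I$ on $[0,\tau_1]$. The first then gives $\alpha\cdot\beta\le-(1-\tau_1^2)I\le-I/2$ at $\tau_1$. Evaluating at $\tau_1$, we obtain
\[
\omega\big(g(T),h(T)\big)=-\beta_1=-\alpha\cdot\beta+(\alpha-e_1)\cdot\beta\ge\tfrac12I-\tfrac12|g(T)-h(T)|^2.
\]
This implies~\eqref{eq:test}. If $g(T)=h(T)$, then $I=0$. In this case $\beta\equiv0$ and $c\equiv0$, so~\eqref{eq:abc} gives $b\equiv0$ and $a\equiv1$. Thus $g=h$. It remains to apply Proposition~\ref{prop:test} and a left translation.
\end{proof}

Now take any unit speed shortest path with multipliers $(h,\gamma)$, where $\gamma>0$ and $h_1\ne0$. By~\eqref{eq:pmp}, $\dot w\in\partial H(h)$, so $\dot w=\nabla H_v(h)$ with a maximizing control $v$. Hence
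\begin{equation}\label{eq:reduce}
(h_1,h_2,h_3)(t)=Ae^{i\gamma t}\psi(\eps\gamma t),
\end{equation}
where $A>0$ is a constant, $|\psi|=1$, and $\psi$ solves~\eqref{eq:abc}. Define $\xi\in\R^4$ by
\[
\bar ab=\xi_1+i\xi_4,\qquad\bar ac=\xi_2-i\xi_3.
\]
The maximum condition is $v\xi_4=-|\xi_4|$. Using $\bar bc=\overline{(\bar ab)}\,(\bar ac)/|a|^2$, we get from~\eqref{eq:abc}
\begin{equation}\label{eq:xi}
\begin{aligned}
\xi_1'&=v(|a|^2-|b|^2)-\xi_2,&\qquad
\xi_2'&=\xi_1-\xi_3-v(\xi_1\xi_2-\xi_3\xi_4)/|a|^2,\\
\xi_3'&=\xi_2-\xi_4-v(\xi_1\xi_3+\xi_2\xi_4)/|a|^2,&
\xi_4'&=\xi_3.
\end{aligned}
\end{equation}
Put $\rho=\max_j|\xi_j|^{1/j}\le1$. In the next two propositions, a \emph{solution} is a solution of~\eqref{eq:abc} with $|\psi|=1$, $|a|^2>\frac12$, $|v|\le1$, and $v\xi_4=-|\xi_4|$. For such solutions, with absolute constants,
\begin{equation}\label{eq:fuller}
\xi_1'=v+O(\rho^2),\qquad\xi_2'=\xi_1+O(\rho^3),\qquad\xi_3'=\xi_2+O(\rho^4),\qquad\xi_4'=\xi_3.
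\end{equation}
The principal part is the Hamiltonian system of Fuller's problem. Since $|\xi_j'|=O(\rho^{j-1})$, the function $\rho$ is Lipschitz with an absolute constant.

\begin{proposition}\label{prop:middle}
There are $\delta_0,K>0$ such that any solution with $\rho\le\delta\le\delta_0$ on $[0,\bar\tau]$ has $\xi\equiv0$ on $[K\delta,\bar\tau-K\delta]$.
\end{proposition}

\begin{proof}
Put $W=\xi_2\xi_3-\xi_1\xi_4$. Then $|W|\le2\rho^5$ and $W'=\xi_2^2+|\xi_4|+O(\rho^6)$. We claim that, for suitable $\delta_0,\kappa>0$,
\begin{equation}\label{eq:step}
W(\tau+r)-W(\tau)\ge\kappa r^5\qquad\text{whenever }r=\rho(\tau)>0\text{ and }\tau+r\le\bar\tau.
\end{equation}
Otherwise there is a sequence of solutions and instants with $r\to0$ and $\limsup r^{-5}(W(\tau+r)-W(\tau))\le0$. We have $\rho=O(r)$ on $[\tau,\tau+r]$. So the functions $s\mapsto r^{-j}\xi_j(\tau+rs)$ are uniformly bounded and uniformly Lipschitz on $[0,1]$. A subsequence converges uniformly to functions $\zeta_j$ with $\zeta_j'=\zeta_{j-1}$ for $j=2,3,4$. The formula for $W'$ gives $\int_0^1|\zeta_4|\,ds=0$, and hence $\zeta\equiv0$. This contradicts $\max_j|\zeta_j(0)|=1$ and proves~\eqref{eq:step}.

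Suppose that $\rho(\tau_0)>0$ and $W(\tau_0)\ge0$. Define $r_k=\rho(\tau_k)$, $W_k=W(\tau_k)$, and $\tau_{k+1}=\tau_k+r_k$, as long as $\tau_{k+1}\le\bar\tau$. By~\eqref{eq:step}, $W_k$ increases, and $2r_k^5\ge W_1>0$ for $k\ge1$. So the process stops at some $\tau_N>\bar\tau-\delta$. Since $0\le W_k\le2r_k^5$, we have
\[
W_{k+1}^{1/5}-W_k^{1/5}\ge\kappa'r_k,\qquad\kappa'=(2+\kappa)^{1/5}-2^{1/5}.
\]
Summation gives $\kappa'(\tau_N-\tau_0)\le W_N^{1/5}\le2\delta$. Thus $\tau_0>\bar\tau-K\delta$ with $K=1+2/\kappa'$.

The substitution $\tau\mapsto\bar\tau-\tau$, $\xi_j\mapsto(-1)^j\xi_j$ preserves~\eqref{eq:fuller} and the maximum condition, and changes the sign of $W$. So $\rho(\tau_0)>0$ and $W(\tau_0)\le0$ imply $\tau_0<K\delta$.
\end{proof}

\begin{proposition}\label{prop:junction}
Let $\psi$ be a solution.
\begin{enumerate}
\item If $\xi(\tau_0)\ne0$, then on each side of $\tau_0$ the control is locally equal to a constant $\pm1$, which is determined by $\xi(\tau_0)$. In particular, $\psi(\tau_0)$ determines the solution near $\tau_0$.
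\item If $\xi(\tau_0)=0$ and $\xi\ne0$ on an open interval with an end at $\tau_0$, then the switches of $v$ between $1$ and $-1$ accumulate at $\tau_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $\tau_0=0$. In item~1, let $j$ be the largest index with $\xi_j(0)\ne0$. It is enough to show that
\[
\xi_4(\tau)=\xi_j(0)\frac{\tau^{4-j}}{(4-j)!}\,(1+o(1)).
\]
This is clear for $j=4$ and $j=3$. By~\eqref{eq:xi},
\[
\xi_3'=\xi_2+O(|\xi_3|+|\xi_4|),\qquad\xi_2'=\xi_1+O(|\xi_2|+|\xi_3|).
\]
If $j=2$, then $\xi_3'=\xi_2(0)+o(1)$. If $j=1$, then $\xi_2=\xi_1(0)\tau+o(\tau)$ and $\xi_3,\xi_4=o(\tau)$, so $\xi_3'=\xi_1(0)\tau+o(\tau)$. In both cases, two integrations give the formula.

In item~2, the control is locally piecewise constant on the interval, by item~1. If its switches did not accumulate at $0$, it would equal a constant $v=\pm1$ near this end. Since $\rho=O(|\tau|)$, four integrations of~\eqref{eq:fuller} would give $\xi_4=v\tau^4/24+O(\tau^6)$. This contradicts $v\xi_4=-|\xi_4|$.
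\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $q^k\to q_*$. Take any unit speed shortest paths from $\id$ to $q^k$, with projections $w^k$, lengths $T^k$, and multipliers $(h^k,\gamma^k)$. Then $T^k\to\frac14$. By compactness and Proposition~\ref{prop:arc}, $w^k\to w_*$ uniformly and $\dot w^k\to\dot w_*$ weakly. We have $h^k=h^k(0)+i\gamma^kw^k$, $s_U(h^k)=1$, and $w_*(\frac14)\ne0$. So $h^k(0)$ and $\gamma^k$ are bounded. Any limit $(h,\gamma)$ of the multipliers satisfies $\dot h=i\gamma\dot w_*$, $s_U(h)=1$, and $\int\langle h,\dot w_*\rangle\,dt=\frac14$. Hence it satisfies~\eqref{eq:pmp} for $w_*$. Since the velocity determines $h$, we get $h=e^{it}e_1$ and $\gamma=1$.

Thus for endpoints close to $q_*$, the multipliers of all shortest paths are uniformly close to $(e^{it}e_1,1)$. In~\eqref{eq:reduce}, the time interval of $\psi$ then has length close to $\eps/4$, the numbers $|a|$ and $|h_1|$ are close to $1$, and $\rho$ is as small as we wish. By Proposition~\ref{prop:middle}, $q_*$ has an open neighborhood $O_1$ such that $\xi$ vanishes at the midpoint of every shortest path from $\id$ to $O_1$.

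Put $O=\{(w,z)\in O_1:(w_2,w_3)\ne0\}$. If $\xi\equiv0$ along a path, then $h_2\equiv h_3\equiv0$, and so $w_2\equiv w_3\equiv0$. Hence for an endpoint in $O$, the set $\{\xi\ne0\}$ is nonempty. Any of its components has an end at which $\xi=0$. By Proposition~\ref{prop:junction}, the switches accumulate there. At each switch, the velocity jumps by
\[
|\nabla H_1(h)-\nabla H_{-1}(h)|=2\eps\sqrt{|h_1|^2+|h_2|^2}\ge\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:omin}]
The metric unit ball and $d$ are definable from each other by means of left translations and the dilations $(w,z)\mapsto(\lambda w,\lambda^2z)$. Suppose that $d$ is definable. Take a unit speed shortest path $q:[0,T]\to\Hb{2n+1}$ from $\id$ to a point of $O$, and regard $\xi$ as a function of $t$. Assume first that there are $t_1<t_2<T$ with $\xi(t_1)=0$ and $\xi\ne0$ on $(t_1,t_2]$.

Any shortest path from $\id$ to $q(t_2)$, followed by $q|_{[t_2,T]}$, is again a shortest path. Its multipliers agree with those of $q$ on $[t_2,T]$, because the velocity determines $h$, and then $\gamma$. By item~1 of Proposition~\ref{prop:junction}, applied backwards in time, it agrees with $q$ on $(t_1,t_2]$. So for $t\in(t_1,t_2)$, the point $q(t)$ is the only solution $q'$ of the equations
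\[
d(\id,q')=t,\qquad d(q',q(t_2))=t_2-t.
\]
Therefore $q|_{(t_1,t_2)}$ is definable. In an o--minimal structure, a definable function of one variable is $C^1$ outside a finite set~\cite[Ch.~7]{vdD}. But the corners of $q$ accumulate at $t_1$, which is a contradiction.

In the remaining case, there are $0<t_2<t_1$ with $\xi(t_1)=0$ and $\xi\ne0$ on $[t_2,t_1)$. The same argument then applies to the shortest paths from $q(t_2)$ to $q(T)$, preceded by $q|_{[0,t_2]}$.
\end{proof}

\begin{remark}
For general norms, Proposition~\ref{prop:bv} and Corollary~\ref{cor:wild} show that $\Hb5$ is the first Heisenberg group on which infinite variation of the velocity can be unavoidable. For semialgebraic norms, Theorem~\ref{thm:two} gives this on $\Hb7$. We do not know whether a semialgebraic example exists on $\Hb5$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{Busemann} H.~Busemann, The isoperimetric problem in the Minkowski plane, \emph{Amer. J. Math.} 69 (1947), 863--871.

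\bibitem{Berestovskii} V.\,N.~Berestovskii, Geodesics of nonholonomic left-invariant intrinsic metrics on the Heisenberg group and isoperimetric curves on the Minkowski plane, \emph{Siberian Math. J.} 35 (1994), 1--8.

\bibitem{L} L.\,V.~Lokutsievskiy, Explicit formulae for geodesics in left-invariant sub-Finsler problems on Heisenberg groups via convex trigonometry, arXiv:2005.08941.

\bibitem{BBLS} D.~Barilari, U.~Boscain, E.~Le Donne, M.~Sigalotti, Sub-Finsler structures from the time-optimal control viewpoint for some nilpotent distributions, arXiv:1506.04339.

\bibitem{Stoll} M.~Stoll, On the asymptotics of the growth of 2-step nilpotent groups, \emph{J. London Math. Soc.} 58 (1998), 38--48.

\bibitem{LZ} L.\,V.~Lokutsievskiy, M.\,I.~Zelikin, Finsler and sub-Finsler geodesics with chattering, arXiv:2505.24474.

\bibitem{CJMRSSS} Y.~Chitour, F.~Jean, R.~Monti, L.~Rifford, L.~Sacchelli, M.~Sigalotti, A.~Socionovo, Not all sub-Riemannian minimizing geodesics are smooth, arXiv:2501.18920.

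\bibitem{CLN} N.~Cavallucci, E.~Le Donne, S.~Nicolussi Golo, Carnot geodesics with H\"older controls, arXiv:2610.38481.

\bibitem{HK} P.~Haim-Kislev, Dynamical extensions of Zoll to nonsmooth convex bodies, arXiv:2511.16644.

\bibitem{FPR} R.~Fukuoka, J.\,B.~Prudencio, H.\,M.~Rodrigues, Smooth extremals on $C^0$-Finsler manifolds which are not locally minimizing, arXiv:2611.35221.

\bibitem{Clarke} F.\,H.~Clarke, A classical variational principle for periodic Hamiltonian trajectories, \emph{Proc. Amer. Math. Soc.} 76 (1979), 186--188.

\bibitem{Sussmann} H.\,J.~Sussmann, A weak regularity theorem for real analytic optimal control problems, \emph{Rev. Mat. Iberoamericana} 2 (1986), 307--317.

\bibitem{RBSS} R.~Robin, U.~Boscain, M.~Sigalotti, D.~Sugny, Chattering phenomenon in quantum optimal control, arXiv:2206.13868.

\bibitem{ZB} M.\,I.~Zelikin, V.\,F.~Borisov, \emph{Theory of Chattering Control}, Birkh\"auser, 1994.

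\bibitem{ZLH} M.\,I.~Zelikin, L.\,V.~Lokutsievskii, R.~Hildebrand, Typicality of chaotic fractal behavior of integral vortices in Hamiltonian systems with discontinuous right hand side, \emph{J. Math. Sci.} 221 (2017), 1--136.

\bibitem{Fort} M.\,K.~Fort, Jr., Points of continuity of semi-continuous functions, \emph{Publ. Math. Debrecen} 2 (1951), 100--102.

\bibitem{Speissegger} P.~Speissegger, The Pfaffian closure of an o-minimal structure, \emph{J. Reine Angew. Math.} 508 (1999), 189--211.

\bibitem{vdD} L.~van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
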